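# Long memory removes the square-root barrier: corrected M-estimators for the linear regression with linear process errors and outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear regression with an intercept, a bounded nondegenerate design, and errors that form a linear process in i.i.d. innovations. The innovation law is unknown, apart from mean zero and a known bound on its $q$th moment, $1<q\le2$. An adversary replaces a small fraction $\varepsilon$ of the responses. For independent errors, the minimax asymptotic bias has order $\varepsilon^{1-1/q}$. We show that this order is unchanged for AR(1) errors. For a known, regular, invertible filter decaying like $j^{-a}$, it becomes $\varepsilon^{(q-1)/(q-1/a)}$ if $a>1$, and $\varepsilon$ if $1/q<a<1$. In particular, for ARFIMA errors with $0<d<1/2$ and bounded innovation variance, the minimax error has the normal-theory order $n^{d-1/2}+\varepsilon$, with no symmetry assumption. This rate remains attainable for an unknown filter in a regular parametric family, if the innovations are nondegenerate.

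## 1. Introduction

In regression with correlated errors, the least-squares estimator (LSE) and the generalized least-squares estimator (GLSE) are unbiased for every error law with mean zero. One outlier, however, can ruin them. Lai, Thompson and Chen (2004) sought a robust counterpart of the GLSE for AR(1) errors, by applying the trimmed mean of Ruppert and Carroll (1980) after the Cochrane–Orcutt transformation. Their representation shows the price: for skewed innovations, the intercept is in general asymptotically biased. Trimming less reduces this bias but gives outliers more influence. We ask whether this conflict is unavoidable, and find that the answer depends on the memory of the errors.

Consider the linear regression with linear process errors model
$$y_k=x_k'\beta+u_k,\qquad u_k=\sum_{j\ge0}\psi_je_{k-j},\qquad k=1,\dots,n.\tag{1.1}$$
Here $\psi_0=1$, and $x_k$ is a known $p$-vector with first element 1. The $e_k$ are i.i.d. with an unknown law in
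$$\mathcal F_q=\{F:\ Ee=0,\ E|e|^q\le1\},\qquad 1<q\le2.$$
Any known moment bound reduces to this by rescaling. We observe $z_1,\dots,z_n$, which differ from $y_1,\dots,y_n$ in at most $\varepsilon n$ places. The places and the new values may be randomized and may depend on the whole sample.

For independent errors, the unavoidable effect of the outliers on the mean has order $\varepsilon^{1-1/q}$. With finite variance this is $\sqrt\varepsilon$, and a trimmed mean attains it (Lugosi and Mendelson, 2021). The normal-theory order $\varepsilon$ of Huber (1964) is known to extend to symmetric or known error laws; see Peng, Prasadan and Neykov (2026) and their references. For dependent data, Lovas and Tukora (2026) extend median-of-means bounds to contaminated mixing sequences, and Alquier, Fermanian and Poignard (2026) treat contaminated parametric models. In those works dependence is an obstacle to be controlled.

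Here dependence is a source of information. For a known filter satisfying the regularity conditions in the Appendix, small $\varepsilon$ and $n\to\infty$, we obtain the following orders, with matching upper and lower bounds.

| Filter | Minimax error over $\mathcal F_q$ |
|---|---|
| AR(1), any $\rho\in(-1,1)$ | $\varepsilon^{1-1/q}$ |
| $\psi_j\sim cj^{-a}$, $a>1$ | $\varepsilon^{(q-1)/(q-1/a)}$ |
| $\psi_j\sim cj^{-a}$, $1/q<a<1$ (long memory) | $\varepsilon$ |

To our knowledge the last two lines are new. Informally, an innovation of size $M$ is visible in about $M^{1/a}$ responses, so it is expensive to forge or erase. An AR(1) filter gives no such protection. Removing the first response from the trace of an innovation $M$ leaves the trace of an innovation $\rho M$.

Two lines of earlier work are close to our method. Under long memory, an M-estimator centered at its own population value is first-order equivalent to the centered sample mean (Beran, 1991; Ho and Hsing, 1996; Koul and Surgailis, 1997). Those results leave the bias due to skewness in place. Characteristic functions have been used to estimate the driving law of an uncontaminated moving average (Belomestny, Orlova and Panov, 2017; Ljungdahl and Podolskij, 2020). Our main step is to recover the bias of an M-estimator from joint characteristic functions. Under long memory this can be done with bounded sensitivity to outliers, uniformly over $\mathcal F_q$.

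The estimators are defined in Section 2 and their theory is stated in Section 3. The conditions and all proofs are in the Appendix.

## 2. Corrected and generalized corrected M-estimators

Filters are indexed by $j\ge0$ and extended by zero, and $*$ denotes convolution. Write $\delta_l$ for the unit sequence at $l$, $1_N$ for the indicator of $\{0,\dots,N-1\}$, and $\|\cdot\|_r$ for the $\ell^r$ norm. Let $|t|_0$ be the number of nonzero entries of $t$, with $|0|_0=1$. The inverse filter $\pi$ is defined by $\pi*\psi=\delta_0$.

We begin with a smooth form of Winsorizing. Let $g=\tanh$, let $\tilde\beta$ minimize $\sum_k\log\cosh(z_k-x_k'b)$, and put $\tilde u_k=z_k-x_k'\tilde\beta$. Then $\tilde\beta$ estimates $\beta+\mu\iota$, where $\iota=(1,0,\dots,0)'$ and $\mu$ is the root of $Eg(u_1-\mu)=0$. The task is to estimate the bias $\mu$.

A *probe* is a real sequence $t$ supported in $\{0,\dots,S\}$ with $\|t\|_1\le t_0$. Here $S=\lfloor n^\nu\rfloor$, and the constants $t_0$ and $\nu<1$ are fixed in the Appendix. Let $\varphi$ be the characteristic function of $e$, and let $\kappa=\log\varphi$ near zero. By independence, $E\exp\{i(t*(u-\mu))_k\}=\exp L(t)$, where
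$$L(t)=-i\mu\sum_lt_l+\sum_j\kappa\big((t*\psi)_j\big).\tag{2.1}$$
The sample version is
$$\hat L(t)=\operatorname{Log}\Big[\frac1{n-S}\sum_{k>S}\exp\{i(t*\tilde u)_k\}\Big].\tag{2.2}$$
Here $\operatorname{Log}$ projects its argument onto the disc of radius $2/3$ about 1 and then takes the principal logarithm.

One outlier enters at most $|t|_0$ terms of (2.2). A small multiple of the Cochrane–Orcutt filter is a probe with two entries that isolates one AR(1) innovation. A long-memory filter has no finite inverse, so we combine many sparse probes instead.

**Definition 2.1.** Let $\Lambda$ be a complex measure on the set of probes, with *cost* $\|\Lambda\|=\int|t|_0\,d|\Lambda|(t)$. The corrected M-estimator (CME) is
$$\hat\beta=\tilde\beta-\hat\mu\,\iota,\qquad \hat\mu=\operatorname{Re}\int\hat L\,d\Lambda .$$

For $q=2$, let $\operatorname{Cov}(u)=\sigma^2\Omega$, where $\sigma^2=Ee^2$. Write the GLSE of the uncontaminated data as $\hat\beta_{GLS}=(X'\Omega^{-1}X)^{-1}X'\Omega^{-1}y=\sum_kw_ky_k$.

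**Definition 2.2.** Given $T_n\ge1$, let $\tilde w_k=w_kI(n|w_k|\le T_n)$. The generalized CME (GCME) is
$$\hat\beta_G=\hat\beta+\Big\{n^{-1}\sum_kg'(\tilde u_k)\Big\}^{-1}\sum_k\tilde w_kg(\tilde u_k).$$

The measures $\Lambda$ constructed below depend on the filter. For an unknown filter we follow the pseudo-generalized approach and insert an estimate.

**Definition 2.3.** Let the filter belong to a family $\{\psi^\vartheta\}$, with corresponding measures $\Lambda^\vartheta$. Given an estimator $\hat\vartheta$, the pseudo CME (PCME) $\hat\beta_P$ is the CME computed with $\Lambda^{\hat\vartheta}$.

## 3. Asymptotic theory of CME, GCME and PCME

Conditions (a1)–(a7) are listed in the Appendix. We assume throughout (a1), a bounded nondegenerate design, and (a2), $F\in\mathcal F_q$. The positive constants $c,C$ may change from line to line. They depend only on the constants in the conditions and, for summable filters, on $\psi$. All statements are for $n\ge C$ and $\varepsilon\le c$, and are uniform in $\beta$, $F$ and the contamination.

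The first lemma shows that, under long memory, the bias can be recovered at a cost that does not grow with the accuracy.

**Lemma 3.1.** *Under the long-memory condition (a3), there is a measure $\Lambda$, not depending on $F$ or $\varepsilon$, such that*
$$\|\Lambda\|\le C,\qquad\Big|\int L\,d\Lambda-\mu\Big|\le Cn^{1/q-a-c}.$$

**Theorem 3.2.** *Assume (a3), with the filter known. Let $\hat\beta_{LS}$ be the LSE of the uncontaminated data. The CME based on Lemma 3.1 satisfies*
$$P\Big\{|\hat\beta-\hat\beta_{LS}|>C\big(\varepsilon+n^{1/q-a-c}\big)\Big\}\le Cn^{-c}.$$

For ARFIMA errors $a=1-d$. With $q=2$, the term $n^{d-1/2-c}$ is of smaller order than the standard error $n^{d-1/2}$ of the sample mean. Thus the CME reproduces the clean LSE to first order, and the outliers move it by only $O(\varepsilon)$, whether or not $F$ is symmetric. One further step reproduces the GLSE.

**Corollary 3.3.** *Assume (a3), with $q=2$ and the filter known. Suppose that $T_n\le\log n$, $T_n\varepsilon=o(n^{1/2-a})$ and $n\sum_k|w_k-\tilde w_k|^2\to0$. Then*
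$$\hat\beta_G=\hat\beta_{GLS}+o_p(n^{1/2-a}).$$

For the mean of an ARFIMA$(0,d,0)$ process, $nw_k\asymp\{k(n+1-k)/n^2\}^{-d}$ (Adenstedt, 1974). The condition on the weights then holds for every $T_n\to\infty$. So if $\varepsilon=o(n^{d-1/2})$ and $T_n$ grows slowly enough, the GCME is first-order equivalent to the clean GLSE, whose variance is $\sigma^2(X'\Omega^{-1}X)^{-1}$.

What happens when the filter is summable? The cost must then grow with the accuracy.

**Lemma 3.4.** *Under (a5), a smooth power-law filter with $a>1$, let $C\le M_*\le S^a$. There is a measure $\Lambda$, not depending on $F$, such that*
$$\|\Lambda\|\le CM_*^{1-1/a},\qquad\Big|\int L\,d\Lambda-\mu\Big|\le CM_*^{1-q}.$$

Let $R_n(\varepsilon)$ be the infimum of those $r$ for which some estimator $\check\beta$ satisfies $P(|\check\beta-\beta|>r)\le1/4$ for all $\beta$, all $F\in\mathcal F_q$ and all contaminations. The estimator may depend on $\psi$ and $\varepsilon$.

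**Theorem 3.5.**

*(i) Under the long-memory condition (a3), $c\varepsilon\le R_n(\varepsilon)\le C(\varepsilon+n^{1/q-a})$. If $q=2$, then*
$$R_n(\varepsilon)\asymp n^{1/2-a}+\varepsilon .$$
*These lower bounds hold even if $F$ is known to be standard normal.*

*(ii) Under the power-law condition (a5), if $\varepsilon\ge n^{1/q-1}$, then $R_n(\varepsilon)\asymp\varepsilon^{(q-1)/(q-1/a)}$.*

*(iii) For $\psi_j=\rho^j$ with $|\rho|<1$, if $\varepsilon\ge n^{1/q-1}$, then $R_n(\varepsilon)\asymp\varepsilon^{1-1/q}$.*

*(iv) Under (a4), that $\psi$ and $\pi$ are summable, $R_n(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$, uniformly in $n$.*

*Each upper bound is attained by a CME.*

By (iv), no invertible short-memory filter allows the order $\varepsilon$. Our last result shows that the long-memory filter need not be known.

**Theorem 3.6.** *Assume (a6), a regular parametric family of long-memory filters, and (a7), nondegenerate innovations. Let $a$ be the true exponent, and put $\delta=\varepsilon+n^{1/q-a}$. There is an estimator $\hat\vartheta$, depending on $\varepsilon$, with the following property. For every $\eta>0$ there are $c_\eta,C_\eta>0$ such that, if $\delta\le c_\eta$, then uniformly over the family*
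$$P\big\{|\hat\vartheta-\vartheta|+|\hat\beta_P-\beta|>C_\eta\delta\big\}\le\eta .$$

This covers fractionally integrated AR(1) errors with $d$, $\rho$ and $F$ all unknown. Condition (a7) is not the source of the improvement, since every law used in our lower bounds satisfies it.

We do not treat $a=1$, or the range $\varepsilon<n^{1/q-1}$ in (ii) and (iii). We do not claim that the term $n^{1/q-a}$ is optimal when $q<2$. No attempt has been made to obtain practical constants.

## Appendix

In the following conditions, $K\ge8$ is a known constant.

**(a1)** $x_{k1}=1$, $|x_k|\le K$, and the eigenvalues of $Q=n^{-1}\sum_kx_kx_k'$ are at least $1/K$.

**(a2)** The $e_k$ are i.i.d. with law $F\in\mathcal F_q$.

**(a3)** For some $a\in(1/q,1)$ and some $c_\psi$ with $1/K\le|c_\psi|\le K$,
$$|\psi_j-c_\psi(1+j)^{-a}|\le K(1+j)^{-1-a},\qquad|\pi_j|\le K(1+j)^{a-2}.$$

**(a4)** $\psi,\pi\in\ell^1$.

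**(a5)** Condition (a4) holds, and $\psi_j=f(j)$ for large $j$, where $f$ is smooth on $(0,\infty)$. For some $a>1$ and $c_\psi\ne0$, the functions $f_N(x)=N^af(Nx)$ converge to $c_\psi x^{-a}$ as $N\to\infty$, locally uniformly with all derivatives.

**(a6)** The filter is one of $\psi^\vartheta$, $\vartheta\in\Theta$, with $\Theta\subset\mathbb R^{p'}$ compact. Each satisfies (a3), with exponents in a compact subinterval of $(1/q,1)$. For some integer $m$,
$$\|\psi^\vartheta-\psi^{\vartheta'}\|_q\le K|\vartheta-\vartheta'|\le K^2\max_{j\le m}|\psi_j^\vartheta-\psi_j^{\vartheta'}|.$$

**(a7)** $|\varphi(s)|\le\exp(-s^2/K)$ for $|s|\le1$.

Every causal invertible ARFIMA filter with $0<d<1-1/q$ satisfies (a3) for some $K$. The filter $(1+j)^{-a}$ with $a>1$ satisfies (a5). Indeed, its coefficients are positive and strictly decreasing, so its generating function has no zero in the closed unit disc, and Wiener's lemma gives (a4).

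The family $(1-z)^{-d}(1-\rho z)^{-1}$ satisfies (a6) on compact rectangles in $(0,1-1/q)\times(-1,1)$. The parameter derivatives of $\psi_j$ are $O(j^{d-1}\log j)$, which gives the first inequality. For the second, taking logarithms shows that $d+\rho^l$ is a polynomial in $\psi_1,\dots,\psi_l$. The difference between $l=1$ and $l=m$ is $\rho-\rho^m$, whose derivative is at least $1/2$ for large $m$.

We use the inequality of von Bahr and Esseen (1965): real martingale differences $D_j$ satisfy
$$E\Big|\sum_jD_j\Big|^r\le2\sum_jE|D_j|^r,\qquad1\le r\le2.\tag{4.1}$$
It gives $E|u_1|\le2\|\psi\|_q$. By Markov's inequality, $|\mu|\le C$ and $g_1:=Eg'(u_1-\mu)\ge c$.

The bounds $|e^{ix}-1-ix|\le2|x|^q$ and $|e^{ix}-1|\le2|x|^{q-1}$ give, for $|s|,|s'|\le1/16$,
$$|\kappa(s)|\le4|s|^q,\qquad\kappa'(0)=0,\qquad|\kappa'(s)-\kappa'(s')|\le C|s-s'|^{q-1}.\tag{4.2}$$
Fix $t_0\le1$ so that $t_0\|\psi\|_q\le1/16$ and $t_0|\mu|\le1/4$ for all $F$. Then $|L(t)|\le1/2$ for every probe, so $\operatorname{Log}e^{L(t)}=L(t)$. The map $\operatorname{Log}$ is 3-Lipschitz.

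Under (a3), put $r_n=n^{1/q-a}$ and fix
$$1<\gamma<1/a,\qquad1/q<\nu<1/q+1-a.$$
Note that $\gamma<q$ and $\nu<1$. Under (a6), we choose $t_0,\gamma,\nu$ to work for the whole family. Under (a4), put $r_n=n^{1/q-1}$ and fix $\nu\in(1/q,1)$.

Part (ii) of the next lemma is a version, uniform in $F$, of the reduction principle of Ho and Hsing (1996) and Koul and Surgailis (1997).

**Lemma A.1.** *Let $t$ be supported in $\{0,\dots,S\}$ with $\|t\|_1\le1$, and put $\xi=t*u$. Let $|c_k|\le1$, and let $G:\mathbb R\to\mathbb C$ satisfy $|G'|,|G''|\le2$.*

*(i) Under (a3) or (a4), $E\big|n^{-1}\sum_{k=1}^nc_k\{G(\xi_k)-EG(\xi_k)\}\big|\le Cr_n$.*

*(ii) Under (a3), $E\big|n^{-1}\sum_{k=1}^nc_k\{G(\xi_k)-EG(\xi_k)-\xi_kEG'(\xi_k)\}\big|\le Cr_nn^{-c}$.*

**Proof.** Put $b=t*\psi$. Decompose the sum in (i) into martingale differences along the innovations. Replacing $e_l$ by an independent copy $e_l'$ changes the sum by at most $2|e_l-e_l'|\sum_{k=1}^n|b_{k-l}|$. By (4.1), the expectation in (i) is at most
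$$Cn^{-1}\big\||b|*1_n\big\|_q.\tag{4.3}$$
This is at most $Cn^{-1}\||\psi|*1_n\|_q$. Under (a4), the norm is at most $\|\psi\|_1n^{1/q}$. Under (a3), the entries of $|\psi|*1_n$ are $O(n^{1-a})$ for $j\le2n$ and $O(nj^{-a})$ beyond. In both cases (i) follows.

For (ii), put $R=2S$. Write $\xi_k=\xi_k'+\xi_k''$, where $\xi'_k=\sum_{j<R}b_je_{k-j}$. The two parts are independent, and $E|\xi_k''|^q\le CR^{1-aq}$. With $\bar G=EG'(\xi_k')$, the term in braces equals
$$\{G(\xi_k')-EG(\xi_k')-\bar G\xi_k'\}+\{G'(\xi_k')-\bar G\}\xi_k''+\{\bar G-EG'(\xi_k)\}\xi_k+O(|\xi_k''|^q+E|\xi_k''|^q).$$

The first term contributes $O(n^{1/q-1}R^{1-a})$, by (4.3) for the truncated filter. The second is a martingale difference sequence along each residue class modulo $R$. By (4.1) it contributes $O(n^{-1}R(n/R)^{1/q}R^{1/q-a})$. Both bounds equal $O(r_n(R/n)^{1-a})$.

The third term contributes $O(R^{1/q-a}r_n)$ by (i). The last contributes $O(R^{1-aq})=O(r_n^{\nu q})$. Since $1/q<\nu<1$, all four are $O(r_nn^{-c})$. ∎

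**Lemma A.2.** *Assume (a3) or (a4). Put $\Delta=\tilde\beta-\beta-\mu\iota$ and $W=n^{-1}\sum_kx_kg(u_k-\mu)$. There are nonnegative functions $Z$ and $Z(t)$ of the clean errors, with means at most $Cr_n$, such that on the event $\varepsilon+Z\le c$,*
$$|\Delta|\le C(\varepsilon+Z),\qquad|\Delta-(g_1Q)^{-1}W|\le C(\varepsilon+Z^2).\tag{4.4}$$
*Moreover, for every probe,*
$$|\hat L(t)-L(t)|\le C\{|t|_0\varepsilon+|\Delta|+Z(t)\}.\tag{4.5}$$

**Proof.** Let $Z=|W|+\|n^{-1}\sum_kx_kx_k'g'(u_k-\mu)-g_1Q\|$. Lemma A.1(i) bounds its mean. The negative gradient of the averaged objective at $\beta+\mu\iota+v$ is
$$W-g_1Qv+O(\varepsilon+Z|v|+|v|^2).$$
If $\varepsilon+Z$ is small, this has negative inner product with $v$ on the sphere $|v|=C(\varepsilon+Z)$. Strict convexity gives the first bound in (4.4). Setting the gradient to zero gives the second.

The outliers change the average in (2.2) by at most $C|t|_0\varepsilon$. Without them, the residuals at $\tilde\beta$ are $u_k-\mu-x_k'\Delta$. Hence (4.5) holds with $Z(t)=|(n-S)^{-1}\sum_{k>S}e^{i\xi_k}-Ee^{i\xi_1}|$. ∎

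The next lemma replaces the inverse filter by a sparse one. The number of entries does not depend on the block length $N$. We use Maurey's sampling argument (Pisier, 1981).

**Lemma A.3.** *Assume (a3). For $N\ge1$ and $0<\tau\le1$, there is a sequence $t=t_{N,\tau}$, supported in $[0,C\tau^{-C}N]$, with*
$$\sum_lt_l=0,\qquad|t|_0\le C\tau^{-C},\qquad\|t\|_1\le C_1N^a,\qquad\|t*\psi-1_N\|_\gamma\le\tau N^{1/\gamma}.$$
*The constants do not depend on $N$ or $\tau$.*

**Proof.** Since $|\sum_j\psi_jz^j|\to\infty$ as $z\uparrow1$, we have $\sum_j\pi_j=0$. The partial sums of $\pi$ are therefore $O((1+j)^{a-1})$. Thus $t^*=\pi*1_N$ has sum zero, $\sum_{j<2N}|t_j^*|\le CN^a$, and $|t_j^*|\le CNj^{a-2}$ for $j\ge2N$.

Put $\theta=1-a\gamma\in(0,1-a)$. Then
$$\sum_j|t_j^*|\{1+(j/N)^\theta\}\le T:=CN^a.$$
Let $I$ equal $j\ge1$ with probability $|t_j^*|/T$, and $0$ otherwise. Put $Y=T\operatorname{sgn}(t_I^*)(\delta_I-\delta_0)$. Then $EI^\theta\le N^\theta$ and $EY=t^*$, so $E(Y*\psi)=1_N$.

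For $l\ge1$ we have $\|(\delta_l-\delta_0)*\psi\|_\gamma^\gamma\le Cl^\theta$. To see this, use $|\psi_j|\le C(1+j)^{-a}$ for the entries up to $2l$, and $|\psi_{j-l}-\psi_j|\le Clj^{-1-a}$ for the rest. Hence $E\|Y*\psi\|_\gamma^\gamma\le CT^\gamma N^\theta\le CN$.

Let $t$ be the average of $m'$ independent copies of $Y$. Applying (4.1) in each coordinate gives
$$E\|t*\psi-1_N\|_\gamma^\gamma\le C(m')^{1-\gamma}N.$$
The largest sampled index has $\theta$th moment at most $m'N^\theta$. Take $m'=\lceil C\tau^{-\gamma/(\gamma-1)}\rceil$. By Markov's inequality, some realization has both the required accuracy and the required support. Every realization has sum zero, at most $m'+1$ entries, and $\|t\|_1\le2T$. ∎

**Proof of Lemma 3.1.** We first recover a smoothed version of $\kappa$ from $L$, and then recover $\mu$. The proof uses only (2.1) and (4.2), and not the definition of $\mu$.

*Step 1: smoothing.* Fix $s_0\le1/16$ with $C_1s_0\le t_0$. For Borel functions $h$ on $[-s_0,s_0]$ with $h(0)=0$, put
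$$\|h\|=\sup_{0<|s|\le s_0}|h(s)|/|s|^\gamma .$$
Let $J=\lceil\log_2n\rceil$ and $\eta_l=(l+5)^{-2}$. Let $v_0,\dots,v_{J-1}$ be independent, with $v_l$ uniform on $[1-2\eta_l,1-\eta_l]$. Put $V_l=v_l\cdots v_{J-1}$ and $V_J=1$, so that $1/2\le V_l\le1$. Writing $E_V$ for expectation over these auxiliary variables, define
$$P_lh(s)=E_Vh(v_ls),\qquad\kappa_l(s)=E_V\kappa(V_ls).$$
Then $\kappa_l=P_l\kappa_{l+1}$. The function
$$P_lh(s)=\frac1{\eta_ls}\int_{(1-2\eta_l)s}^{(1-\eta_l)s}h(x)\,dx$$
is defined for $|s|\le s_0/(1-\eta_l)$. It is absolutely continuous there, and differentiation gives
$$|(P_lh)'(s)|\le3\eta_l^{-1}\|h\|\,|s|^{\gamma-1}\quad\text{a.e.}\tag{4.6}$$

*Step 2: a contraction.* Put $s_n=n^{-1/(q\gamma)}$. For a small constant $s_1<s_0$, let $N=1$ if $s_1\le|s|\le s_0$, and let $N=\lceil|s|^{-\gamma}\rceil$ if $s_n\le|s|<s_1$. At level $l$, take $\tau=\eta_l/18$, $t=t_{N,\tau}$ and $b=t*\psi$.

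In the first range, $\|st\|_1\le t_0$ and $|sb_j|\le s_0(1+\tau)\le s_0/(1-\eta_l)$. In the second, $\|st\|_1\le2C_1|s|^{1-a\gamma}$. Since $a\gamma<1$, we can choose $s_1$ so that $\|st\|_1\le t_0$ and $|sb_j|\le s_0$ there. The support of $t$ lies in $[0,Cn^{1/q}(\log n)^C]\subset[0,S]$. So $V_lst$ is a probe, and each $sb_j$ lies in the domain of $P_lh$.

For a bounded Borel function $f$ on the probes, define
$$G_lf(s)=N^{-1}E_Vf(V_lst),\qquad U_lh(s)=P_lh(s)-N^{-1}\sum_jP_lh(sb_j)$$
when $|s|\ge s_n$. Let both vanish when $|s|<s_n$. Since $N|s|^\gamma\ge s_1^\gamma$, Lemma A.3 gives
$$\|G_lf\|\le C(l+1)^C[f],\qquad\text{where }[f]=\sup_t|f(t)|/|t|_0.\tag{4.7}$$
Write $P_lh(s)=N^{-1}\sum_jP_lh(s1_N(j))$. By (4.6) and Hölder's inequality,
$$|U_lh(s)|\le\frac{3\|h\||s|^\gamma}{\eta_lN}\,\|b-1_N\|_\gamma\,\big\||b|+1_N\big\|_\gamma^{\gamma-1}\le\frac{9\tau}{\eta_l}\|h\||s|^\gamma.$$
Thus
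$$\|U_lh\|\le\tfrac12\|h\|.\tag{4.8}$$

*Step 3: iteration.* We absorb the error over successive smoothing levels, as in the iteration lemma of Giaquinta and Giusti (1982). Define
$$h_J[f]=0,\qquad h_l[f]=G_lf+U_lh_{l+1}[f].$$
Since $\sum_jt_j=0$, (2.1) gives $E_VL(V_lst)=\sum_j\kappa_l(sb_j)$. Consequently
$$\kappa_l=G_lL+U_l\kappa_{l+1}+\kappa_lI(|s|<s_n).$$
The last term has norm at most $4s_n^{q-\gamma}=4n^{1/q-1/\gamma}$, and $\|\kappa_J\|\le4$. Using (4.7), (4.8) and $\sum_l2^{-l}(l+1)^C<\infty$, we obtain
$$\|h_1[f]\|\le C[f],\qquad\|h_1[L]-\kappa_1\|\le Cn^{1/q-1/\gamma}.\tag{4.9}$$

*Step 4: recovery of $\mu$.* We compare two frequencies, as Press (1972) does for the location of a stable law. Let $\lambda=2^a<2$. Fix $s_2>0$ with $2s_2\le t_0$ and $2s_2\|\psi\|_\infty\le s_0$. Put
$$Hh=\sum_{j\ge0}\big\{P_0h(\lambda s_2\psi_{2j})+P_0h(\lambda s_2\psi_{2j+1})-2P_0h(s_2\psi_j)\big\}.$$
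By (a3), both $\lambda\psi_{2j}-\psi_j$ and $\lambda\psi_{2j+1}-\psi_j$ are $O((1+j)^{-1-a})$. So (4.6) gives $|Hh|\le C\|h\|$. By (2.1),
$$E_V\{L(\lambda V_0s_2\delta_0)-2L(V_0s_2\delta_0)\}=i\mu(2-\lambda)s_2E_VV_0+H\kappa_1.$$
We therefore define
$$\int f\,d\Lambda=\frac{E_V\{f(\lambda V_0s_2\delta_0)-2f(V_0s_2\delta_0)\}-Hh_1[f]}{i(2-\lambda)s_2E_VV_0}.$$
The right side is built from absolutely convergent sums of integrals of $f$, so it defines a measure. By (4.9) it is at most $C[f]$ in modulus for every bounded Borel $f$, which means $\|\Lambda\|\le C$. For $f=L$ it differs from $\mu$ by $O(n^{1/q-1/\gamma})$. Since $1/\gamma>a$, the lemma follows. ∎

**Proof of Theorem 3.2.** Choose $c_1>0$ so that $\rho_n=r_nn^{-c_1}$ dominates, up to constants, $r_n^2$, $S/n$ and the error bounds in Lemmas 3.1 and A.1(ii). Put $\Delta_{LS}=\hat\beta_{LS}-\beta$. By Lemma A.1(ii),
$$E|(g_1Q)^{-1}W-\Delta_{LS}|\le C\rho_n.\tag{4.10}$$

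Let $\hat\varphi(t)$ be the average in (2.2), let $\xi=t*u$, and let "ave" denote averaging over $k>S$. Removing the outliers and expanding in $\Delta$ gives
$$\hat\varphi(t)e^{i\mu\sum_lt_l}=\operatorname{ave}\,e^{i\xi_k}\{1-i(t*x)_k'\Delta\}+O(|t|_0\varepsilon+|\Delta|^2).$$
Apply Lemma A.1(ii) to $\operatorname{ave}e^{i\xi_k}$, and Lemma A.1(i) to $\operatorname{ave}e^{i\xi_k}(t*x)_k$. Next, let $\bar u$ and $\bar x$ be the full sample means. Then $\operatorname{ave}\xi_k$ differs from $\bar u\sum_lt_l$ by $O(S/n)$ in mean, and $\operatorname{ave}(t*x)_k$ differs from $\bar x\sum_lt_l$ by $O(S/n)$. Hence, when $|\Delta|\le1$,
$$|\hat L(t)-L(t)|\le C\big\{|\bar u-\bar x'\Delta|+|t|_0\varepsilon+|\Delta|^2+Z_1(t)+|\Delta|Z_2(t)\big\}.\tag{4.11}$$
Here $Z_1,Z_2$ depend only on the clean errors, with $EZ_1(t)\le C\rho_n$ and $EZ_2(t)\le Cr_n$. The least-squares residuals sum to zero, so $\bar u-\bar x'\Delta=\bar x'(\Delta_{LS}-\Delta)$.

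By Fubini's theorem and Markov's inequality, the following hold outside an event of probability $Cn^{-c_1/4}$:

- $Z$ and $\int Z_2\,d|\Lambda|$ are at most $n^{c_1/4}r_n$;
- $\int Z_1\,d|\Lambda|$ and the variable in (4.10) are at most $n^{c_1/4}\rho_n$.

Then (4.4) gives $|\Delta-\Delta_{LS}|\le C(\varepsilon+r_nn^{-c_1/2})$. Integrating (4.11) and using Lemma 3.1 gives the same bound for $|\hat\mu-\mu|$. Finally,
$$\hat\beta-\hat\beta_{LS}=\Delta-\Delta_{LS}-(\hat\mu-\mu)\iota.\qquad∎$$

**Proof of Corollary 3.3.** By the preceding proof, $\Delta=O_p(r_n)$ and $\hat\beta=\beta+\Delta+o_p(r_n)$. Also $n^{-1}\sum_kg'(\tilde u_k)=g_1+o_p(1)$. Since $n|\tilde w_k|\le T_n$, Taylor expansion and Lemma A.1 give
$$\sum_k\tilde w_kg(\tilde u_k)=g_1\sum_k\tilde w_k(u_k-x_k'\Delta)+O_p\{T_n(\varepsilon+r_nn^{-c})\}.$$
The remainder is $o_p(r_n)$.

The entries of $\Omega$ at lag $l$ are $O((1+l)^{1-2a})$, so its largest eigenvalue is $O(nr_n^2)$. Thus $\sum_k(w_k-\tilde w_k)u_k=o_p(r_n)$. Moreover $\sum_k|w_k-\tilde w_k|\to0$ by the Cauchy–Schwarz inequality. We may therefore replace $\tilde w_k$ by $w_k$ on the right.

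Now $\sum_kw_k(u_k-x_k'\Delta)=\hat\beta_{GLS}-\beta-\Delta$. This is $O_p(r_n)$, because the covariance of the GLSE is at most that of the LSE. Substitution in Definition 2.2 completes the proof. ∎

**Proof of Lemma 3.4.** In this proof set $\kappa=0$ outside $[-1/16,1/16]$. Then (2.1) defines $L(t)$ for every finitely supported $t$, with no change on probes. Write Schwartz functions as $h(x)=\int e^{is\cdot x}\hat h(s)\,ds$. On the line, put $\langle h\rangle=\int\kappa\hat h$, so that
$$|\langle h\rangle|\le4\int|s|^q|\hat h(s)|\,ds.\tag{4.12}$$
Let $\chi$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $\chi_M(x)=x\chi(x/M)$ and $\lambda(M)=\langle\chi_M\rangle$. Then $|\lambda(M)|\le CM^{1-q}$. Also
$$\lambda(M)-\lambda(2M)=\langle M\omega(\cdot/M)\rangle,$$
where $\omega(x)=x\{\chi(x)-\chi(x/2)\}$ is supported in $1\le|x|\le4$.

*Step 1: one scale from two responses.* Let $N_0\le N\le S$, with $N_0$ a large constant, and suppose $A:=MN^{-a}\ge1$. We construct a measure $\Lambda_M$ such that, for every $B>0$,
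$$\|\Lambda_M\|\le CM/N,\qquad\Big|\int L\,d\Lambda_M-\{\lambda(M)-\lambda(2M)\}\Big|\le C_BA^{-B}M^{1-q}.\tag{4.13}$$

Take a smooth nonzero $\zeta\ge0$ with compact support in $(1,2)$. On $[1,2]$, the ratio $f_N(x+1)/f_N(x)$ converges with all derivatives to $\{x/(x+1)\}^a$, whose derivative is positive. We can therefore define $\Phi$ on $\mathbb R^2$ by
$$\Phi\big(vf_N(x),vf_N(x+1)\big)=\zeta(x)\omega(v),\qquad x\in[1,2],\ v\ne0,$$
and $\Phi=0$ elsewhere. For $N\ge N_0$, these functions are smooth and supported in a fixed compact set disjoint from the axes. Each derivative is bounded uniformly in $N$. We claim that
$$\Phi(vN^a\psi_j,vN^a\psi_{j+N})=\zeta(j/N)\omega(v)\qquad(j\in\mathbb Z,\ v\in\mathbb R).\tag{4.14}$$

For $N\le j\le2N$ this is the definition. For other $j$ the right side vanishes, and so does the left side if $v\psi_j=0$. If $v\psi_j\ne0$, then $\psi_{j+N}/\psi_j$ is within $o(1)$ of $\{j/(j+N)\}^a$, uniformly in $j$. The latter lies outside $((1/2)^a,(2/3)^a)$, whereas $\Phi\neq0$ requires the ratio of its arguments to lie in a fixed compact subset of that interval. This proves (4.14).

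To obtain probes we must remove high frequencies. Write $\Phi(y)=y_1y_2^2\Gamma(y)$. Let $\Gamma_A$ have transform $\hat\Gamma(s)\chi(4|s|/(t_0A))$, and put $\Phi_A=y_1y_2^2\Gamma_A$. Every Schwartz seminorm of $\Gamma-\Gamma_A$ is $O(A^{-B})$, and $\|\hat\Phi_A\|_{L^1}\le C$. Put
$$\Xi(y)=(M/\sigma_N)\Phi_A(y/A),\qquad\sigma_N=\sum_j\zeta(j/N)\asymp N.$$
The transform $\hat\Xi$ is supported in $|s|\le t_0/2$. Let $\Lambda_M$ be the image of $\hat\Xi(s)\,ds$ under $s=(s',s'')\mapsto s'\delta_N+s''\delta_0$. It is carried by probes and has cost $O(M/N)$.

Since $\nabla\Xi(0)=0$, the term of $L$ containing $\mu$ integrates to zero. Projecting $\hat\Xi$ onto a line corresponds to restricting $\Xi$ to that line, so
$$\int L\,d\Lambda_M=\sum_{j\ge-N}\big\langle\Xi(\,\cdot\,\psi_j,\ \cdot\,\psi_{j+N})\big\rangle.$$
With $\Phi$ in place of $\Phi_A$, the sum would equal $\langle M\omega(\cdot/M)\rangle$ by (4.14).

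It remains to bound the difference. The terms with $j<0$ vanish, because of the factor $y_1$. For $j\ge0$, write $(\psi_j,\psi_{j+N})/A=\varrho\,(o_1,o_2)$ with $o=(o_1,o_2)$ a unit vector. Then
$$(\Phi-\Phi_A)(x\varrho o)=o_2^2\,h(\varrho x),\qquad h(x)=o_1x^3(\Gamma-\Gamma_A)(xo).$$
By (4.12), its bracket is at most $C_BA^{-B}o_2^2\varrho^q\le C_BA^{-B}|\psi_{j+N}/A|^q$ in modulus. The total error is therefore at most
$$C_B(M/N)A^{-B-q}N^{1-aq}=C_BA^{-B}M^{1-q}.$$
This proves (4.13).

*Step 2: summing the scales.* Put $\theta=(a-1)/2$ and $M_0=M_*^{1-1/a}$. For $M_0/\|\psi\|_\infty\le M\le M_*$, choose
$$N=\big\lfloor\{M(M/M_*)^\theta\}^{1/a}\big\rfloor .$$
The quantity in braces lies between $cM_*^{\theta/a}$ and $M_*$. So $N_0\le N\le S$ and $A\ge(M_*/M)^\theta$. With $B=q/\theta$, the cost and the error in (4.13) are at most
$$CM_*^{1-1/a}(M/M_*)^{\theta/a}\qquad\text{and}\qquad CM_*^{1-q}(M/M_*).$$
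Sum over $M,2M,4M,\dots$ up to $M_*$, and use $|\lambda(M')|\le CM_*^{1-q}$ for $M'>M_*$. It follows that every $\lambda(M)$ with $M\ge M_0/\|\psi\|_\infty$ is an integral of $L$ with cost $O(M_*^{1-1/a})$, up to an error $O(M_*^{1-q})$.

*Step 3: recovery of $\mu$.* By (2.1),
$$\int L(s\delta_0)\hat\chi_{M_0}(s)\,ds=-\mu+\sum_{j:\psi_j\ne0}\psi_j\,\lambda(M_0/|\psi_j|).$$
Restrict the integral to $|s|\le t_0$. This changes it by $O(M_0^{-B})$ for every $B$, and leaves a measure of cost $O(M_0)$. Represent each $\lambda(M_0/|\psi_j|)$ by Step 2. Since $\psi\in\ell^1$, solving for $\mu$ proves the lemma. ∎

**Proof of Theorem 3.5.** *Upper bounds.* Part (i) follows from Theorem 3.2 and $E|\hat\beta_{LS}-\beta|\le Cr_n$. In (ii) and (iii) we have $r_n\le\varepsilon$. By Lemma A.2, with probability at least $3/4$,
$$|\hat\beta-\beta|\le C\varepsilon(1+\|\Lambda\|)+\Big|\int L\,d\Lambda-\mu\Big|.$$
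For (ii), use Lemma 3.4 with $M_*=\varepsilon^{-1/(q-1/a)}$. This is allowed, because $M_*^{1/a}\le n^{(1-1/q)/(aq-1)}\le n^{1/q}\le S$. For (iii), put mass $i/s$ at $s\delta_0$, with $s=\varepsilon^{1/q}$. The cost is $1/s$ and the error is $O(s^{q-1})$.

*Lower bounds.* We use the usual two-point argument. Suppose the clean samples of two models can be coupled so that, with probability at least $3/4$, they differ in at most $\varepsilon n$ places. On that event the adversary can turn the first sample into the second. Three events of probability at least $3/4$ must intersect, so $2R_n(\varepsilon)$ is at least the distance between the two parameters. By Markov's inequality, it suffices that the expected number of differences be at most $\varepsilon n/4$.

Since $\pi\in\ell^1$, the eigenvalues of $\Omega$ are at least $\|\pi\|_1^{-2}$. For normal innovations of a fixed variance, each error therefore has conditional variance at least $c$ given the other $n-1$. Shifting coordinate $k$ by $b_k$ can thus be realized by a coupling that changes only that coordinate, and does so with probability at most $C\min(1,|b_k|)$. Composing these couplings, a shift by a vector $b$ requires an expected number of changes at most
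$$C\sum_{k=1}^n\min(1,|b_k|).\tag{4.15}$$

For (i), take standard normal innovations and $b_k=c\varepsilon$. This gives $R_n(\varepsilon)\ge c\varepsilon$. Next, a shift of the intercept by $\theta$ is also produced by shifting $e_1,\dots,e_n$ by the first $n$ entries of $\theta\,\pi*1_n$. Their squared norm is at most $C\theta^2n^{2a-1}$. For $\theta=cn^{1/2-a}$, the two sample laws are within $1/4$ in total variation. This gives $R_n(\varepsilon)\ge cn^{1/2-a}$.

For the other parts, let $\zeta_k$ be standard normal and $B_k$ Bernoulli$(\eta)$, all independent. If $\eta\le(4M)^{-q}$, the law of $\zeta_k/2+M(B_k-\eta)$ belongs to $\mathcal F_q$. Let the second model have these innovations and $\beta=M\eta(\sum_j\psi_j)\iota$. Under (a4), $\sum_j\psi_j\ne0$. The responses of this model are $\psi*\zeta/2+M\psi*B$.

For (ii) and (iv), let the first model have innovations $\zeta_k/2$ and $\beta=0$. Apply (4.15) conditionally on $B$. By subadditivity, the expected number of changes is at most $Cn\eta\,\mathcal N(M)$, where $\mathcal N(M)=\sum_j\min(1,M|\psi_j|)$. Hence, for every $M\ge1$,
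$$R_n(\varepsilon)\ge c\min\{M^{1-q},\ \varepsilon M/\mathcal N(M)\}.$$
By dominated convergence, $\mathcal N(M)/M\to0$ as $M\to\infty$, which gives (iv). Under (a5), $\mathcal N(M)\le CM^{1/a}$, and $M=\varepsilon^{-1/(q-1/a)}$ gives (ii).

For (iii), let the first model have innovations $\zeta_k/2+\rho M(B_{k-1}-\eta)$ and $\beta=0$. The responses of the two models then differ by exactly $MB_k$. Take $\eta=\varepsilon/4$ and $M=\eta^{-1/q}/4$, and in this case give the second model the intercept $M\eta$ in place of $M\eta\sum_j\psi_j$; the identity just stated is for that intercept, since the errors differ by $M(B_k-\eta)$. The parameters differ by $M\eta\ge c\varepsilon^{1-1/q}$. ∎

**Proof of Theorem 3.6.** Let $\vartheta^\circ$ and $\psi^\circ$ be the true parameter and filter, to which $L$, $\mu$ and $r_n$ refer. For a nonrandom candidate $\vartheta$, write $\psi,\pi$ for its filters, and put
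$$\varrho=|\vartheta-\vartheta^\circ|,\qquad\alpha=(\psi^\circ-\psi)*\pi.$$
Then $\alpha_0=0$ and $\psi^\circ=\psi+\alpha*\psi$. By (a6), $\max_{1\le l\le m}|\alpha_l|\asymp\varrho$.

Let $L^\vartheta$ be (2.1) with the candidate filter and the true $\mu$ and $\kappa$. By (4.2), Hölder's inequality and (a6), $|L-L^\vartheta|\le C\varrho$ on the probes. Lemma 3.1 and (4.9) apply to $L^\vartheta$ when the constructions use the candidate filter.

Below, $\mathcal E$ denotes any quantity bounded by a constant times $\delta+|\Delta|+Z_\vartheta$, where $Z_\vartheta\ge0$ depends on the clean errors and $EZ_\vartheta\le Cr_n$. This constant may depend on the accuracies $\tau,\tau'$ chosen below. The other constants in Steps 1 and 2 do not. By (4.5),
$$\Big|\int\hat L\,d\Lambda^\vartheta-\mu\Big|\le C\varrho+\mathcal E.\tag{4.16}$$

*Step 1: a statistic of size $\varrho$.* Let $t=t_{1,\tau}$ for the candidate, and put $b=t*\psi$. Let $v$ be $s\delta_0$ or $s(\delta_0+\delta_l)$, where $0<s\le s_4:=s_0/4$ and $1\le l\le m$. Put $w=b*v$ and
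$$Y(v)=E_V\hat L(V_0\,t*v)-\sum_j\big\{P_0h_1[\hat L](w_j)-P_0h_1[\hat L](v_j)\big\}.$$
We have $\|w-v\|_\gamma\le C\tau$. By (4.6), the sum is a linear functional of $h_1[\hat L]$ with norm at most $C\tau$. Split $\hat L$ as $(\hat L-L)+(L-L^\vartheta)+L^\vartheta$, and use (4.5) and (4.9). This gives
$$Y(v)=\sum_j\kappa_0(v_j)+\sum_j\{\kappa_0(w_j+(w*\alpha)_j)-\kappa_0(w_j)\}+O(\tau\varrho)+\mathcal E.$$

Now $w*\alpha=t*v*(\psi^\circ-\psi)$ has $\ell^q$ norm at most $C\varrho$. By (4.2), the second sum equals $\sum_j\kappa_0'(w_j)(w*\alpha)_j+O(\varrho^q)$. Replacing $\kappa_0'(w_j)$ by $\kappa_0'(v_j)$ costs $O(\tau^{q-1}\varrho)$, by Hölder's inequality. Only $j\in\{0,l\}$ then remain, and replacing $w*\alpha$ by $v*\alpha$ there costs $O(\tau\varrho)$. Since $\alpha_0=0$,
$$Y(s\delta_0+s\delta_l)-2Y(s\delta_0)=s\kappa_0'(s)\alpha_l+O(\tau^{q-1}\varrho+\varrho^q)+\mathcal E.$$

By (a7), $\operatorname{Re}\kappa_0(s_4)\le-s_4^2/(4K)$. So there is a constant $s_3\in(0,s_4)$ with $|\kappa_0(s_4)-\kappa_0(s_3)|\ge c$. Define
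$$D(\vartheta)=\max_{1\le l\le m}\Big|\int_{s_3}^{s_4}\{Y(s\delta_0+s\delta_l)-2Y(s\delta_0)\}\frac{ds}s\Big|.$$
Fixing $\tau$ and $\varrho_0$ small enough, we obtain
$$c\varrho-\mathcal E\le D(\vartheta)\le C\varrho+\mathcal E\qquad\text{whenever }\varrho\le3\varrho_0.\tag{4.17}$$

*Step 2: a starting value.* Now let $t=t_{1,\tau'}$ for the candidate. The first $m+1$ entries of $t*\psi^\circ$ are those of $\delta_0+\alpha$, up to $O(\tau')$. Since $\operatorname{Re}\kappa\le0$, (a7) gives
$$\operatorname{Re}L(s_4t)\le\operatorname{Re}\kappa(s_4)-c\varrho^2+C\tau'.$$
If $\varrho\le\tau'$, then $\|t*\psi^\circ-\delta_0\|_q\le C\tau'$, and so $\operatorname{Re}L(s_4t)\ge\operatorname{Re}\kappa(s_4)-C\tau'$.

Let $\hat\vartheta_0$ maximize $\operatorname{Re}\hat L(s_4t)$ over a finite $\tau'$-net of $\Theta$. Then $|\hat\vartheta_0-\vartheta^\circ|^2\le C\tau'+\max\mathcal E$, with the maximum taken over the net. Fix $\tau'$ small. Then $|\hat\vartheta_0-\vartheta^\circ|\le\varrho_0$, provided this maximum is below a small constant.

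*Step 3: refinement.* We use successive nets, following Le Cam (1973). Let $\varrho_j=2^{-j}\varrho_0$, and let $\Theta_j$ be a maximal $c_2\varrho_j$-separated subset of $\Theta$, with $c_2$ small. Let $\hat\vartheta_{j+1}$ minimize $D$ over the points of $\Theta_j$ within $2\varrho_j$ of $\hat\vartheta_j$. Stop at the first $j\ge1$ for which
$$\varrho_j\le\varepsilon+n^{1/q-a(\hat\vartheta_j)},$$
and call that point $\hat\vartheta$.

Suppose that $|\hat\vartheta_j-\vartheta^\circ|\le\varrho_j$. The competitors then include a point within $c_2\varrho_j$ of $\vartheta^\circ$. They all lie in the nonrandom set of points of $\Theta_j$ within $3\varrho_j$ of $\vartheta^\circ$, which has boundedly many elements. If $\mathcal E\le c\varrho_j$ on that set, (4.17) gives $|\hat\vartheta_{j+1}-\vartheta^\circ|\le\varrho_{j+1}$.

Let $T$ be large and $T\delta$ small. By (4.4), $|\Delta|\le CT\delta$ except with probability $C/T$. By Markov's inequality, Step 2 and all refinements with $\varrho_j\ge C'T\delta$ succeed, except with further probability $Cr_n+C\sum_jr_n/\varrho_j\le C/T$, the sum being over those $j$. The later moves have total length at most $CT\delta$. Thus, for the sequence continued without stopping,
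$$|\hat\vartheta_j-\vartheta^\circ|\le\varrho_j+CT\delta\quad\text{for all }j.\tag{4.18}$$

It remains to check the stopping rule, which uses the estimated exponent. We first show that, for some $c>0$,
$$|a(\vartheta)-a(\vartheta^\circ)|\le C\varrho^c.\tag{4.19}$$
By (a3), $\psi_{2j}/\psi_j=2^{-a(\vartheta)}+O(1/j)$ and $|\psi_j|\ge c/j$ for large $j$. By (a6), the ratios for the two filters differ by $O(j\varrho)$. Taking $j\asymp\varrho^{-1/2}$ proves (4.19) with $c=1/2$.

Put $\hat\delta_j=\varepsilon+n^{1/q-a(\hat\vartheta_j)}$, and fix $c_3>0$ with $n^{1/q-a(\vartheta)}\le n^{-c_3}$ on $\Theta$. If $\varepsilon\ge n^{-c_3}$, then $\hat\delta_j\asymp\varepsilon\asymp\delta$ for all $j$. Otherwise, stopping cannot occur until $\varrho_j\le2n^{-c_3}$. From then on, (4.18) and (4.19) give $|a(\hat\vartheta_j)-a|\log n\le C_T$, so $\hat\delta_j/\delta$ lies between positive constants depending only on $T$. In either case the procedure stops with $c_T\delta\le\varrho_j\le C_T\delta$.

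Hence $|\hat\vartheta-\vartheta^\circ|\le C_T\delta$. Only boundedly many levels $j$ are possible, and at each the net is $c_T\delta$-separated. So $\hat\vartheta$ lies in a nonrandom set of at most $C_T$ points. A union bound in (4.16) gives $|\hat\mu-\mu|\le C_T\delta$, except with further probability $C/T$. Since $\hat\beta_P-\beta=\Delta-(\hat\mu-\mu)\iota$, taking $T=C/\eta$ proves the theorem. ∎
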